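\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\us}{\underline{\sigma}}
\newcommand{\os}{\overline{\sigma}}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title[Moving Averages and G-Utility]{Which Moving Averages of Realized Variance Maximize Logarithmic G-Utility?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
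\noindent The log-optimal strategy of Chen, Song, Wang and Yuan \cite{CSWY} depends on the instantaneous variance of a G-Brownian motion, which an admissible strategy can only estimate. We replace this variance by a moving average of $\dif\langle B\rangle$, weighted by a probability density $K$ and started at the least favourable variance, and ask which $K$ may be used. Markets have constant coefficients, nondegenerate volatility and no portfolio constraints. The resulting strategy maximizes logarithmic G-utility at every bandwidth in every such market, with any number of stocks and a possibly risky bond, if and only if $K(s\wedge t)K(|s-t|)-K(s)K(t)$ is positive semidefinite. All completely monotone weights pass this test. Every weight with all exponential moments finite, in particular every finite window, fails in some market with two risky assets. With one stock and a safe bond, the G-martingale condition of \cite{CSWY} holds in the limit of small bandwidth if and only if $K$ is exponential, and the equally weighted window can do worse than the bond.

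\vskip0.4cm \noindent{\bf Keywords:} G-Expectation, G-Martingale, G-Utility, Spot Volatility, Moving Average.\\
\noindent{\bf JEL Classification} C58 D81 G11
\end{abstract}

\section{Introduction}

Since Knight \cite{Kni}, economists have separated situations in which the odds are known from those in which they are not. Gilboa and Schmeidler \cite{GS} described the second kind by a set of priors and a worst-case expected utility. When the priors disagree about volatility, they are typically mutually singular, and Peng's G-expectation \cite{Pe} supplies a calculus valid under all of them at once. Its use in asset pricing is developed in \cite{EJ}.

For log-utility and constant coefficients, the worst-case portfolio problem is well understood. One finds the least favourable variance and holds the corresponding Merton portfolio, see \cite{BP,NN,LR}. This strategy ignores the volatility that actually occurs. Chen, Song, Wang and Yuan \cite{CSWY} proposed a more ambitious one. Working in the extended space of \cite{HJPS}, they arrived at
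\begin{equation}\label{star}
\pi^*_t=\frac{(\mu-r)\rho_t+c}{\sigma^2},
\end{equation}
where $\rho_t$ is the reciprocal of the instantaneous variance $\dif\langle B\rangle_t/\dif t$. Their sufficient condition for optimality is that every wealth process divided by that of $\pi^*$ be a symmetric G-martingale. Strategy \eqref{star} is optimal under each prior separately. However, an argument of Song \cite{So} shows that $\rho$ is not an admissible process (Proposition \ref{no}). It has to be estimated.

The usual estimators are moving averages of realized variance, such as the rolling window and the exponential weights of \cite{RM}. They have been studied one model at a time, under regularity assumptions on volatility, by Foster and Nelson \cite{FN}, Kristensen \cite{Kr} and Figueroa-L\'opez and Li \cite{FL}. In that theory all reasonable weights are consistent, and their shape affects only the size of a vanishing error. Exponential weights minimize this error when volatility is driven by a Brownian motion \cite{FN,FL}.

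This paper asks which moving averages can be inserted in \eqref{star} without losing G-utility. Under volatility uncertainty the shape of the weights changes the limit itself. Let the weight $K$ be a probability density on $(0,\infty)$, let $\tau,\tau'$ be independent with density $K$, and start the average at the least favourable variance. We consider log-utility, constant coefficients, nondegenerate volatility and unconstrained portfolios. The main result, Theorem \ref{main}, is that the plug-in strategy is optimal at every bandwidth in every such market if and only if
\begin{equation}\label{crit}
2\,\mathbf E[\eta(\tau)\eta(\tau+\tau')]\ \geq\ \big(\mathbf E[\eta(\tau)]\big)^2\quad\text{for all bounded measurable }\eta.
\end{equation}
Two stocks and a safe bond, or one stock and a risky bond, already make \eqref{crit} necessary. When it fails, there is a market in which the loss does not vanish with the bandwidth. Corollary \ref{ex} decides \eqref{crit} for many standard weights. For the one-stock market of \cite{CSWY} we prove two further results. Only exponential weights recover the G-martingale condition in the limit (Theorem \ref{exp}). A Fourier condition is necessary when the least favourable variance is interior, and a strict form of it is sufficient when the variance interval is narrow (Theorem \ref{spec}).

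Some ingredients have precedents. The good behaviour of exponential weights rests on a telescoping argument familiar from fictitious play \cite{MSS}, online learning \cite{KV} and calibrated forecasting \cite{MSA}. The completely positive kernels of Cl\'ement and Nohel \cite{CN} satisfy a convexity inequality, see \cite{GLS}, which would give another route to Corollary \ref{ex}(1). Criterion \eqref{crit} defines a strictly larger class than theirs. We know of no earlier appearance of this criterion in estimation or portfolio choice, nor of the converse statements above.

Section 2 fixes the notation. Section 3 formulates the problem and reduces it to periodic variance paths. Section 4 treats the one-stock market. Section 5 proves the main theorem, for stochastic interest and several stocks. Section 6 concludes.

\section{Preliminaries}

Let $B$ be the canonical process on $\Omega=C_0([0,T];\mR^d)$, and let $\Gamma$ be a nonempty compact convex set of positive definite $d\times d$ matrices. The set $\cP$ of priors consists of the martingale laws under which $\dif\langle B\rangle_t=v_t\,\dif t$ with $v_t\in\Gamma$. Put
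$$\mE[\xi]=\sup_{P\in\cP}E_P[\xi],\qquad \cE[\xi]=\inf_{P\in\cP}E_P[\xi].$$
On $L^1_G(\Omega)$, the functional $\mE$ is the G-expectation with $G(a)=\frac12\sup_{v\in\Gamma}\tr(av)$, see \cite{DHP} and \cite[Remark 3.6]{DNS}. For a deterministic measurable $u:[0,T]\to\Gamma$, we write $P^u\in\cP$ for the law of $\int u^{1/2}\dif W$, where $W$ is a standard Brownian motion.

A step process has the form $\sum_j\xi_j1_{[t_j,t_{j+1})}$, where $\xi_j$ is a bounded Lipschitz function of finitely many values of $B$ up to time $t_j$. The space $M_G^2$ is the completion of the step processes under the norm $\mE[\int_0^T|\pi_t|^2\dif t]^{1/2}$. It is stable under Lipschitz maps.

A process $M$ is a symmetric G-martingale if $M$ and $-M$ are G-martingales. It is then a martingale under every prior. For $\pi\in M_G^2$ the integral $\int\pi\,\dif B$ is a symmetric G-martingale, and so is its stochastic exponential when $\pi$ is bounded. We refer to \cite{Pe,STZ} for these facts.

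For $d=1$ and $\Gamma=[\us^2,\os^2]$, the extended space of \cite{HJPS} is built in the same way for a pair $(B,\tilde B)$, from the convex hull of the matrices $\big(\begin{smallmatrix}v&1\\1&1/v\end{smallmatrix}\big)$, $v\in\Gamma$. Its priors include the laws of $(\int u^{1/2}\dif W,\int u^{-1/2}\dif W)$. The corresponding space $M^2_{\tilde G}$ is needed only in Proposition \ref{no}.

\begin{definition}
A kernel is a probability density $K$ on $(0,\infty)$. For a bandwidth $h>0$, set $K_h(t)=h^{-1}K(t/h)$. We write
$$\Lambda(z)=\int_0^\infty e^{-zt}K(t)\dif t,\qquad \phi(\omega)=\Lambda(i\omega),$$
$$K*f(t)=\int_0^\infty K(s)f(t-s)\dif s,\qquad K^\dagger f(t)=\int_0^\infty K(s)f(t+s)\dif s.$$
\end{definition}

The mean of a periodic function over one period is denoted by $\av[f]$. For functions with a common period, $\av[f_1\,(K*f_2)]=\av[(K^\dagger f_1)f_2]$.

Call a period \emph{regular} if $\phi$ vanishes at none of its frequencies. A nonzero bounded analytic function on a half-plane has nonzero boundary values almost everywhere \cite[Theorem 2.2]{Du}. Applied to $\Lambda$, this shows that almost every period is regular.

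\section{Problem Formulation of G-Utility Maximization with Estimated Volatility}

A \emph{market} consists of a set $\Gamma$ as above, a bond and $n$ stocks with prices
\begin{align*}
\dif R_t&=R_t\big(r\,\dif t+\sigma_0^\top\dif B_t\big),\\
\dif S^i_t&=S^i_t\big(\mu_i\,\dif t+\sigma_i^\top\dif B_t+\tr(c_i\,\dif\langle B\rangle_t)\big),\qquad i=1,\dots,n.
\end{align*}
All coefficients are constant, and the matrix $\Sigma$ with columns $\sigma_i-\sigma_0$ has rank $n$. The bond is safe if $\sigma_0=0$. The case $d=n=1$ covers the two constant-coefficient models of \cite{CSWY}.

A strategy $\pi$ lists the proportions of wealth held in the stocks. It is admissible if it belongs to $\Pi=(M_G^2)^n$. By It\^o's formula, wealth discounted at rate $r$ satisfies
\begin{equation}\label{log}
\ln X^\pi_t=\ln x_0+\int_0^t(\sigma_0+\Sigma\pi_s)^\top\dif B_s+\int_0^tg(\pi_s,v_s)\dif s,
\end{equation}
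where
$$g(\pi,v)=-\tfrac12\sigma_0^\top v\sigma_0+\pi^\top b(v)-\tfrac12\pi^\top A(v)\pi,$$
$$b_i(v)=\mu_i-r+\tr(c_iv)-(\sigma_i-\sigma_0)^\top v\sigma_0,\qquad A(v)=\Sigma^\top v\Sigma.$$
The stochastic integral has mean zero under every prior, and $g$ is affine in $v$. The investor's problem is
\begin{equation}\label{op}
V=\max_{\pi\in\Pi}\cE[\ln X_T^\pi].
\end{equation}

Put $p(w)=A(w)^{-1}b(w)$ and $\Phi(w)=\max_\pi g(\pi,w)=g(p(w),w)$. The function $\Phi$ is smooth and convex, and $g(p(w),\cdot)$ is its tangent at $w$. Fix a minimizer $v_*$ of $\Phi$ on $\Gamma$, called the least favourable variance. Then
\begin{equation}\label{saddle}
g(\pi,v_*)\leq\Phi(v_*)\leq g(p(v_*),v),\qquad \pi\in\mR^n,\ v\in\Gamma.
\end{equation}
The constant strategy $p(v_*)$ and the prior $P^{v_*}$ therefore give the known value $V=\ln x_0+T\Phi(v_*)$.

An investor who observed $v_t$ would hold $p(v_t)$, which is \eqref{star} in the one-stock case. Our investor holds instead
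$$\pi^h_t=p(w^h_t),\qquad w^h_t=v_*+\int_0^tK_h(t-s)\big(\dif\langle B\rangle_s-v_*\dif s\big).$$
With the convention $v_t=v_*$ for $t<0$, we have $w^h=K_h*v$, so $w^h$ takes values in $\Gamma$. We abbreviate $X^{\pi^h}$ to $X^h$.

\begin{lemma}\label{adm}
For every kernel and every $h>0$, the strategy $\pi^h$ is bounded and admissible. For every $P\in\cP$,
$$\lim_{h\to0}E_P[\ln X^h_T]=\ln x_0+E_P\int_0^T\Phi(v_t)\dif t.$$
\end{lemma}

\begin{proof}
The process $Y_t=\langle B\rangle_t-tv_*$ is Lipschitz in $t$, and the entries of $Y_t$ lie in $L^2_G(\Omega_t)$. If $K_h$ is replaced by a step function, the integral defining $w^h_t$ becomes a linear combination of terms $Y_{(t-a)^+}$ with $a\geq0$. Its entries then belong to $M_G^2$. Approximating $K_h$ in $L^1$ approximates $w^h$ uniformly, and $p$ is Lipschitz on $\Gamma$. This proves admissibility. Finally, $w^h\to v$ in $L^2(0,T)$ along each path, so the limit follows from \eqref{log} by bounded convergence.
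\end{proof}

The limit in Lemma \ref{adm} is the best result available to an investor who knows $P$. Thus no single prior distinguishes between kernels in the limit. The following properties do.

\begin{definition}
In a given market, a kernel is \emph{optimal} if $\pi^h$ solves \eqref{op} for every $h>0$. It is \emph{dominant} if
$$\limsup_{h\to0}\mE[\ln X^\pi_T-\ln X^h_T]\leq0\qquad\text{for every }\pi\in\Pi.$$
\end{definition}

Dominance is the limiting form of the comparison that \cite[(3.2)]{CSWY} derives from the G-martingale condition. Both properties can be tested on deterministic paths. Let $\cV$ be the set of measurable periodic maps $u:\mR\to\Gamma$, of any period.

\begin{lemma}\label{per}
Let $F:\Gamma\times\Gamma\to\mR$ be Lipschitz, and put $J_F(u)=\av[F(K*u,u)]$. There is a deterministic $\delta(h)$, tending to zero with $h$, such that the following hold.

(1) Let $0\leq s<t\leq T$, and let $v'$ be the periodic extension of the realized path $v|_{[s,t)}$. Then
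$$\Big|\int_s^tF(w^h_y,v_y)\dif y-(t-s)J_F\big(v'(h\,\cdot)\big)\Big|\leq\delta(h).$$

(2) Let $u\in\cV$. Under $P^{u(\cdot/h)}$, the integral $\int_0^TF(w^h_y,v_y)\dif y$ is deterministic, and it tends to $TJ_F(u)$ as $h\to0$.
\end{lemma}

\begin{proof}
If two maps $v,v':\mR\to\Gamma$ agree on $[s,t)$, then
$$\int_s^t|K_h*v-K_h*v'|\leq\operatorname{diam}(\Gamma)\int_0^\infty K(y)\min(hy,T)\dif y.$$
The right side tends to zero. Statement (1) follows because $K*[v'(h\,\cdot)]=(K_h*v')(h\,\cdot)$. For (2), use the same estimate with $v'=u(\cdot/h)$ on $[0,T)$, and average the periodic function $F(K*u,u)$ over $[0,T/h]$.
\end{proof}

From now on, write $J(u)=\av[g(p(K*u),u)]$.

\begin{proposition}\label{red}
In every market and for every kernel:

(1) $\lim_{h\to0}\cE[\ln X^h_T]=\ln x_0+T\inf_{u\in\cV}J(u)$.

(2) $K$ is optimal if and only if $J(u)\geq\Phi(v_*)$ for all $u\in\cV$.

(3) $K$ is dominant if and only if $J(u)\geq\Phi(\av[u])$ for all $u\in\cV$.

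\noindent In particular, dominant kernels are optimal. If $K$ is not optimal, then $V-\cE[\ln X_T^h]$ has a strictly positive limit.
\end{proposition}

\begin{proof}
(1) Apply Lemma \ref{per} to $F(w,v)=g(p(w),v)$. Its first part, on $[0,T]$, gives the lower bound. Its second part gives the upper bound.

(2) Necessity follows from (1). Conversely, fix $h$ and a realized path $v$. For $L>T$, let $v^L$ be the $L$-periodic path equal to $v$ on $[0,T)$ and to $v_*$ on $[T,L)$. By the hypothesis for $v^L(h\,\cdot)$ and the left inequality in \eqref{saddle},
$$0\leq\int_0^L\big[g(p(K_h*v^L),v^L)-\Phi(v_*)\big]\leq\int_0^T\big[g(p(K_h*v^L),v)-\Phi(v_*)\big].$$
As $L\to\infty$, $K_h*v^L\to w^h$ uniformly on $[0,T]$. Hence $\int_0^Tg(\pi^h,v)\geq T\Phi(v_*)$ along every path, and $\cE[\ln X^h_T]\geq V$.

(3) For necessity, compare $\pi^h$ with the constant strategy $p(\av[u])$ under $P^{u(\cdot/h)}$. For sufficiency, first let $\pi$ be a step process with $k$ steps. Consider a step $[s,t)$ on which $\pi=\xi$, and let $v'$ be as in Lemma \ref{per}. Then
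$$\int_s^tg(\xi,v)\leq(t-s)\Phi(\av[v'])\leq(t-s)J(v'(h\,\cdot))\leq\int_s^tg(\pi^h,v)+\delta(h).$$
Thus $\mE[\ln X^\pi_T-\ln X^h_T]\leq k\delta(h)$. The map $\pi\mapsto\ln X^\pi_T$ is continuous from $\Pi$ to the norm $\mE|\cdot|$, so the conclusion extends to all of $\Pi$.
\end{proof}

\section{Explicit Results with One Stock and a Safe Bond}

Throughout this section $d=n=1$, $\sigma_0=0$ and $\Gamma=[\us^2,\os^2]$ with $0<\us<\os$. The stock has coefficients $\mu>r$, $\sigma>0$ and $c\geq0$. With $m=\mu-r$,
\begin{equation}\label{one}
p(w)=\frac{m/w+c}{\sigma^2},\qquad g(p(w),v)=\frac{1}{2\sigma^2}\Big[m^2\Big(\frac2w-\frac v{w^2}\Big)+2mc+c^2v\Big].
\end{equation}
If $c>0$ and $m/c\in\Gamma$, then $v_*=m/c$. For two strategies, \eqref{log} gives
\begin{equation}\label{ratio}
\frac{X^\pi_t}{X^{\pi'}_t}=N_te^{D_t},\qquad D_t=\int_0^t(\pi_s-\pi'_s)\big(m+cv_s-\sigma^2\pi'_sv_s\big)\dif s,
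\end{equation}
where $N$ is the stochastic exponential of $\sigma\int(\pi-\pi')\dif B$.

We first explain why estimation is needed. The oscillation argument below is Song's \cite{So}. We repeat it to cover the extended space, in which \cite{CSWY} takes $\rho$ to lie.

\begin{proposition}\label{no}
The process $1/v$ belongs to neither $M^2_G$ nor $M^2_{\tilde G}$. Neither space contains a strategy $\pi^*$ such that $X^\pi/X^{\pi^*}$ is a symmetric G-martingale for all constant $\pi$.
\end{proposition}

\begin{proof}
Let $s_k$ take the values $1$ and $-1$ alternately on $2k$ equal subintervals of $[0,T]$. For $\zeta$ in either space, the upper expectation of $|\int_0^Ts_k\zeta\,\dif t|$ tends to zero. This is clear for step processes and extends by density. Now take the prior with $v=\us^2$ where $s_k=1$ and $v=\os^2$ elsewhere. Under it,
$$\int_0^T\frac{s_k}{v}\,\dif t=\frac T2(\us^{-2}-\os^{-2})$$
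for every $k$. This proves the first assertion.

If $\pi^*$ existed, the drift in \eqref{ratio} would vanish for $\pi=0$ and for $\pi=1$. Subtracting the two identities gives $1/v=(\sigma^2\pi^*-c)/m$, contrary to the first assertion.
\end{proof}

So the G-martingale condition can hold only in a limit. The next theorem identifies the kernels for which it does.

\begin{theorem}\label{exp}
In any market of this section, the following are equivalent.

(i) For every bounded $\pi\in\Pi$ there are symmetric G-martingales $N^h$ with $N^h_0=1$ and
$$\lim_{h\to0}\mE\Big[\sup_{t\leq T}\Big|\frac{X^\pi_t}{X^h_t}-N^h_t\Big|\Big]=0.$$

(ii) $\limsup_{h\to0}\mE[X^\pi_T/X^h_T]\leq1$ for every constant $\pi$.

(iii) $K(t)=\lambda e^{-\lambda t}$ a.e., for some $\lambda>0$.
\end{theorem}

\begin{proof}
Write $N^h,D^h$ for the processes in \eqref{ratio} with $\pi'=\pi^h$. By \eqref{one},
$$D^h_t=m\int_0^t\big(\pi_s-p(w^h_s)\big)\Big(1-\frac{v_s}{w^h_s}\Big)\dif s.$$

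(iii)$\Rightarrow$(i). After rescaling $h$, we may take $\lambda=1$. Then $w=w^h$ is absolutely continuous and $h\dot w=v-w$, so $(1-v/w)\dif s=-h\,\dif\ln w$. Since $w$ stays in $\Gamma$, the integral $h\int_0^tp(w)\,\dif\ln w$ is $O(h)$, uniformly in $t$ and in the path. The same holds for $h\int_0^t\bar\pi\,\dif\ln w$ when $\bar\pi$ is a step process. Therefore
$$\sup_t|D^h_t|\leq C_{\bar\pi}h+C\int_0^T|\pi-\bar\pi|\dif s,$$
with $C$ independent of $\bar\pi$ and $h$. It follows that $\mE[\sup_t|D_t^h|^2]\to0$. Moreover, $D^h$ is bounded uniformly in $h$, and so is $\mE[\sup_t(N^h_t)^2]$ by Doob's inequality. The Cauchy--Schwarz inequality now gives (i).

(i)$\Rightarrow$(ii). This holds because $\mE[N^h_T]=1$.

(ii)$\Rightarrow$(iii). Fix $u\in\cV$ and put $w=K*u$. Under $P^{u(\cdot/h)}$, the variable $D^h_T$ is deterministic and $X^\pi_T/X^h_T$ has mean $e^{D^h_T}$. Lemma \ref{per}(2) and (ii) give
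$$\av\big[(\pi-p(w))(1-u/w)\big]\leq0\qquad\text{for all }\pi\in\mR.$$
Hence $\av[(u-w)/w]=0$.

Take $u=a(1+\varepsilon f)$, where $a$ is interior to $\Gamma$ and $f$ is a real periodic trigonometric polynomial. With $z=K*f$, we get $\av[(f-z)/(1+\varepsilon z)]=0$ for all small $\varepsilon\neq0$. The coefficient of $\varepsilon^2$ yields
$$\av[(f-z)z^2]=0.$$
This cubic form in $f$ vanishes identically. So does the associated symmetric trilinear form, and so does its complexification. Evaluating on three exponentials gives, with $\phi_j=\phi(\omega_j)$,
\begin{equation}\label{cubic}
\phi_1\phi_2+\phi_2\phi_3+\phi_3\phi_1=3\phi_1\phi_2\phi_3\qquad\text{if }\omega_1+\omega_2+\omega_3=0.
\end{equation}
This holds first for commensurable frequencies and then, by continuity, for all.

If $\phi(\omega)=0$, then \eqref{cubic} at $(-\omega/2,-\omega/2,\omega)$ gives $\phi(-\omega/2)=0$. Iterating contradicts $\phi(0)=1$. So $\psi=1/\phi-1$ is well defined, and \eqref{cubic} becomes
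$$\psi(\omega_1)+\psi(\omega_2)+\psi(\omega_3)=0.$$
Thus $\psi$ is continuous and additive. Since $\psi(-\omega)=\overline{\psi(\omega)}$, we obtain $\phi(\omega)=1/(1+i\alpha\omega)$ with $\alpha$ real. This is the transform of a density on $(0,\infty)$ only when $\alpha>0$, and that density is exponential.
\end{proof}

Optimality and dominance ask for less. For narrow intervals they are governed by a Fourier condition.

\begin{theorem}\label{spec}
Put $\kappa=\os^2/\us^2$.

(1) If $2\re\phi\geq(\kappa^2+2\kappa-2)|\phi|^2$ on $\mR$, then $K$ is dominant.

(2) If $2\re\phi(\omega)<|\phi(\omega)|^2$ for some $\omega$, then $K$ is not dominant. If in addition $c>0$ and $\us^2<m/c<\os^2$, then $K$ is not optimal.
\end{theorem}

\begin{proof}
For $u\in\cV$, write $a=\av[u]$, $u=a(1+f)$ and $w=K*u=a(1+z)$. We use the identity
$$\frac2{1+z}-\frac{1+f}{(1+z)^2}=1-f+2fz-Hz^2,\qquad H=\frac{1+f}{(1+z)^2}+\frac{2f}{1+z}.$$
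Since $\av[f]=0$, formula \eqref{one} gives
$$J(u)-\Phi(a)=\frac{m^2}{2\sigma^2a}\av[2fz-Hz^2].$$
Now $H=au/w^2+2(u-a)/w\leq\kappa^2+2\kappa-2$. So (1) follows from Parseval's identity and Proposition \ref{red}.

For (2), take $a$ interior to $\Gamma$ and $f=\varepsilon\cos\omega t$. The last average equals
$$\tfrac12\varepsilon^2\big(2\re\phi(\omega)-|\phi(\omega)|^2\big)+O(\varepsilon^3),$$
which is negative for small $\varepsilon$. Under the additional hypothesis we may choose $a=m/c=v_*$. Proposition \ref{red} gives both assertions.
\end{proof}

The two conditions meet as $\kappa\downarrow1$. The most familiar estimator violates them.

\begin{corollary}\label{roll}
The rolling window $K=1_{(0,1)}$ is not dominant in any market of this section. It is not optimal if $c>0$ and $\us^2<m/c<\os^2$. If $\os\geq3\us$, then for all sufficiently small $c\geq0$,
$$\lim_{h\to0}\cE[\ln X^h_T]<\ln x_0.$$
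\end{corollary}

\begin{proof}
Here $\re\phi(\omega)=\sin\omega/\omega$ takes negative values, so Theorem \ref{spec}(2) applies.

For the last claim, measure variance in units of $\us^2$. Let $u$ have period $3/2$, with $u=9$ on $[0,1/2)$ and $u=1$ on $[1/2,3/2)$. On the three thirds of the period, $w=K*u$ rises linearly from $1$ to $5$, stays at $5$, and falls linearly to $1$. Hence
$$\int_0^{3/2}\Big(\frac2w-\frac u{w^2}\Big)\dif t=\Big(\frac{\ln5}2+\frac15\Big)-\Big(\frac9{10}+\frac1{50}+\frac1{10}\Big)=\frac{\ln 5-1.64}{2}<0.$$
By \eqref{one}, $J(u)<0$ for small $c$. Apply Proposition \ref{red}(1).
\end{proof}

The economic reason is visible in this example. Each burst of volatility arrives just as the previous one has left the window, when the investor's position is largest. The strategy converges to \eqref{star} under every fixed prior. Yet in the last case of the corollary, its G-utility stays below that of holding the bond for all small bandwidths.

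\section{Generalization to Stochastic Interest and Several Stocks}

We return to the general markets of Section 3. For a bounded measurable $\eta$ on $(0,\infty)$, define
\begin{align*}
q(\eta)&=2\int_0^\infty\!\!\int_0^\infty K(s)K(y)\eta(s)\eta(s+y)\,\dif y\,\dif s-\Big(\int_0^\infty K(s)\eta(s)\dif s\Big)^2\\
&=\int_0^\infty\!\!\int_0^\infty\big[K(s\wedge t)K(|s-t|)-K(s)K(t)\big]\eta(s)\eta(t)\,\dif s\,\dif t.
\end{align*}
Criterion \eqref{crit} says that $q\geq0$. The bracket has the same form as the covariance of a regenerative phenomenon in the sense of Kingman \cite{Ki}. The form $q$ is continuous under bounded a.e.\ convergence. We connect it with G-utility in three steps.

\medskip
{\bf STEP 1: Passing to a regression inequality}
\medskip

Let $\mathbf A(t)$ be a uniformly positive definite $n\times n$ matrix and $\mathbf b(t)$ a vector in $\mR^n$. Assume that both are bounded, measurable and periodic, with a common period. Consider the inequality
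\begin{equation}\label{reg}
\av\big[2\mathbf b^\top\xi-\xi^\top\mathbf A\xi\big]\geq0,\qquad\text{where }\xi=(K*\mathbf A)^{-1}(K*\mathbf b).
\end{equation}

\emph{If \eqref{reg} holds for all $n$, $\mathbf A$ and $\mathbf b$, then $K$ is dominant in every market.} Indeed, given $u\in\cV$, put
$$\pi_0=p(\av[u]),\qquad \mathbf A=A(u),\qquad \mathbf b=b(u)-A(u)\pi_0.$$
Since $A$ and $b$ are affine, $\xi=p(K*u)-\pi_0$. Also
$$g(\pi_0+\xi,u)-g(\pi_0,u)=\mathbf b^\top\xi-\tfrac12\xi^\top\mathbf A\xi.$$
So \eqref{reg} gives $J(u)\geq\av[g(\pi_0,u)]=\Phi(\av[u])$, and Proposition \ref{red}(3) applies.

For the converse, let $\mathbf A>0$ and $\mathbf b$ be scalar and continuous. For $M>\max\mathbf b^2/\min\mathbf A$, let $\Gamma$ consist of the matrices
$$\begin{pmatrix}a&-y\\-y&M\end{pmatrix},\qquad \min\mathbf A\leq a\leq\max\mathbf A,\quad |y|\leq\max|\mathbf b|.$$
Let $u\in\cV$ be the path with $a=\mathbf A(t)$ and $y=\mathbf b(t)$. We build two markets on this $\Gamma$, both with $c_i=0$. Here $e_1,e_2$ is the standard basis of $\mR^2$.

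\emph{One stock and a risky bond.} Take $\sigma_0=e_2$, $\sigma_1=e_1+e_2$ and $\mu_1=r$. Then
$$g(\pi,v)=-\frac M2+y\pi-\frac12a\pi^2,\qquad\Phi(v_*)=-\frac M2,\qquad p(K*u)=\xi.$$
If $K$ is optimal in this market, Proposition \ref{red}(2) gives \eqref{reg}.

\emph{Two stocks and a safe bond.} Take $\sigma_i=e_i$ for $i=1,2$, with $\mu_1=r$ and $\mu_2=r+M$. Then $\Phi=\frac12M^2/(M-y^2/a)$, so $\Phi(v_*)=M/2$. Moreover
$$p(K*u)=\lambda\,(\xi,1)^\top,\qquad\lambda=\frac{M}{M-(K*\mathbf b)^2/(K*\mathbf A)},$$
and
$$g(p(K*u),u)=\frac M2-\frac M2(\lambda-1)^2+\lambda^2\Big(\mathbf b\xi-\frac12\mathbf A\xi^2\Big).$$
If $K$ is optimal in these markets, then $\av[\lambda^2(2\mathbf b\xi-\mathbf A\xi^2)]\geq0$ for all large $M$. As $M\to\infty$, $\lambda\to1$ uniformly, and \eqref{reg} follows again.

\medskip
{\bf STEP 2: Deriving the criterion}
\medskip

The next two steps use one identity. Let $\eta$ be an $\mR^n$-valued trigonometric polynomial with the same period $L$ as $\mathbf A$, and put $\zeta=K^\dagger\eta$. Moving the convolution off $\mathbf A$ gives
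\begin{equation}\label{key}
\av\big[2\eta^\top(K*\mathbf A)\zeta-\zeta^\top\mathbf A\zeta\big]=\frac1L\int_0^L\sum_{j=1}^nq\Big(\big(\mathbf A(t)^{1/2}\eta(t+\cdot)\big)_j\Big)\dif t.
\end{equation}
Indeed, the integrand on the right equals
$$2\int_0^\infty K(s)\,\eta(t+s)^\top\mathbf A(t)\zeta(t+s)\dif s-\zeta(t)^\top\mathbf A(t)\zeta(t).$$

Suppose that \eqref{reg} holds for all scalar continuous $\mathbf A>0$ and $\mathbf b$. Let $L$ be regular, and let $\eta$ and $\mathbf A>0$ be real trigonometric polynomials of period $L$. By regularity there is a real trigonometric polynomial $\mathbf b$ of period $L$ with
$$K*\mathbf b=(K*\mathbf A)\zeta.$$
For this choice $\xi=\zeta$, and
$$\av[\mathbf b\zeta]=\av[\eta\,(K*\mathbf b)]=\av[\eta\,(K*\mathbf A)\zeta].$$
So \eqref{reg} and \eqref{key} give
$$\int_0^L\mathbf A(t)\,q\big(\eta(t+\cdot)\big)\dif t\geq0.$$
Every nonnegative continuous function of period $L$ is a uniform limit of such $\mathbf A$. The continuous function $t\mapsto q(\eta(t+\cdot))$ is therefore nonnegative. In particular $q(\eta)\geq0$.

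Now let $\eta$ be bounded and measurable. Choose regular periods $L_k\to\infty$, and Fej\'er means of $\eta|_{(0,L_k)}$ within $2^{-k}$ of $\eta$ in $L^1(0,L_k)$. They converge to $\eta$ boundedly and a.e. Hence $q(\eta)\geq0$.

\medskip
{\bf STEP 3: Verifying that the criterion suffices}
\medskip

Suppose that $q\geq0$. By \eqref{key},
\begin{equation}\label{pos}
\av\big[2\eta^\top(K*\mathbf A)K^\dagger\eta\big]\geq\av\big[(K^\dagger\eta)^\top\mathbf A\,K^\dagger\eta\big]
\end{equation}
for trigonometric polynomials $\eta$ of period $L$. Since $\mathbf A$ is bounded, this extends to all square integrable $\eta$ of period $L$. The case $\mathbf A=1$, $\eta=\cos\omega t$ shows that $\re\phi\geq0$.

Let $\mathbf A,\mathbf b,\xi$ be as in \eqref{reg}, and assume first that their period is regular. The operator $K^\dagger$ has Fourier multiplier $\overline\phi$. So for $\varepsilon>0$ there is a square integrable periodic solution of
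$$K^\dagger\eta_\varepsilon+\varepsilon\eta_\varepsilon=\xi.$$
Put $\zeta_\varepsilon=K^\dagger\eta_\varepsilon$. The multiplier $\overline\phi/(\overline\phi+\varepsilon)$ has modulus at most one and tends to one at every frequency of the period. Hence $\zeta_\varepsilon\to\xi$ in $L^2$ as $\varepsilon\to0$. Using $K*\mathbf b=(K*\mathbf A)\xi$ and then \eqref{pos}, we find
\begin{align*}
\av[2\mathbf b^\top\zeta_\varepsilon]&=\av\big[2\eta_\varepsilon^\top(K*\mathbf A)\xi\big]\\
&=\av\big[2\eta_\varepsilon^\top(K*\mathbf A)\zeta_\varepsilon\big]+2\varepsilon\av\big[\eta_\varepsilon^\top(K*\mathbf A)\eta_\varepsilon\big]\\
&\geq\av[\zeta_\varepsilon^\top\mathbf A\zeta_\varepsilon].
\end{align*}
Letting $\varepsilon\to0$ proves \eqref{reg}.

For an arbitrary period, apply this to $\mathbf A(h\,\cdot)$ and $\mathbf b(h\,\cdot)$, whose period is regular for almost every $h$. We obtain \eqref{reg} for $\mathbf A,\mathbf b$ with $K_h$ in place of $K$. As $h\to1$, $K_h\to K$ in $L^1$, so the corresponding functions $\xi$ converge uniformly. Thus \eqref{reg} holds in general.

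\medskip
The three steps and Proposition \ref{red} prove the main theorem.

\begin{theorem}\label{main}
For a kernel $K$ and the markets of Section 3, the following are equivalent.

(i) $K$ satisfies \eqref{crit}, that is, $q\geq0$.

(ii) $K$ is dominant in every market.

(iii) $K$ is optimal in every market.

(iv) $K$ is optimal in every market with $d=2$, one stock, a risky bond and $c_1=0$.

(v) $K$ is optimal in every market with $d=2$, two stocks, a safe bond and $c_1=c_2=0$.
\end{theorem}

A kernel satisfying \eqref{crit} thus adapts at no cost. Its strategies attain the value $V$ at every bandwidth. By Lemma \ref{adm}, they also approach, under each prior, the utility of an investor who knows that prior. The criterion can be checked in many cases.

\begin{corollary}\label{ex}
(1) Criterion \eqref{crit} holds if
\begin{equation}\label{bern}
\frac1{\Lambda(s)}=1+\alpha s+\int_0^\infty(1-e^{-sy})\nu(\dif y),\qquad s\geq0,
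\end{equation}
with $\alpha\geq0$ and a nonnegative measure $\nu$. In particular, it holds for every completely monotone kernel.

(2) It fails if all exponential moments of $K$ are finite. It also fails if $K(t)\to0$ as $t\downarrow0$.

(3) For $0<\theta<1$, the kernel
$$K(t)=(2-\theta)e^{-t}-2(1-\theta)e^{-2t}$$
does not belong to the class in (1). It satisfies \eqref{crit} if and only if $\theta\geq4/5$.
\end{corollary}

\begin{proof}
(1) Let $\eta(x)=\sum_ja_je^{-s_jx}$ be a finite sum with $s_j\geq0$. Then $\zeta=K^\dagger\eta=\sum_ja_j\Lambda(s_j)e^{-s_jx}$. The symmetric bilinear form of $q$, evaluated at $e^{-sx}$ and $e^{-tx}$, equals
$$\Lambda(s)\Lambda(t)\Lambda(s+t)\Big[\frac1{\Lambda(s)}+\frac1{\Lambda(t)}-\frac1{\Lambda(s+t)}\Big].$$
Under \eqref{bern}, the bracket is $1+\int(1-e^{-sy})(1-e^{-ty})\nu(\dif y)$. Therefore
\begin{equation}\label{dir}
q(\eta)=\int_0^\infty K(x)\zeta(x)^2\dif x+\int_0^\infty\!\!\int_0^\infty K(x)\big(\zeta(x+y)-\zeta(x)\big)^2\nu(\dif y)\dif x.
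\end{equation}
This is nonnegative. By the theorems of Lusin and Weierstrass, every bounded measurable function is a bounded a.e.\ limit of such exponential sums. Hence $q\geq0$.

If $K$ is completely monotone, then $\Lambda$ is a Stieltjes function, so $1/\Lambda$ is a Bernstein function \cite[Theorem 7.3]{SSV}. Since $\Lambda(0)=1$, it has the form \eqref{bern}.

(2) Suppose that $q\geq0$ and all exponential moments are finite. Then $\Lambda$ is entire. By truncation and dominated convergence, $q\geq0$ extends to the real and imaginary parts of $e^{-zx}$ for every complex $z$. Adding the two inequalities gives
$$2\Lambda(2\re z)\re\Lambda(z)\geq|\Lambda(z)|^2.$$
So $\re\Lambda\geq0$ on the whole plane, and $\Lambda$ is constant by Liouville's theorem. This is impossible for a density.

For any kernel with $q\geq0$, the choice $\eta=e^{-sx}$ with $s>0$ gives $2s\Lambda(2s)\geq s\Lambda(s)>0$. Hence $s\Lambda(s)$ cannot tend to zero as $s\to\infty$. It does tend to zero when $K(0+)=0$.

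(3) Put $\beta=2/\theta$ and $\gamma=(2-\theta)(1-\theta)/\theta^2>0$. Then
$$\Lambda(s)=\frac{2+\theta s}{(1+s)(2+s)},\qquad\frac1{\Lambda(s)}=1+\frac s\theta-\frac{\gamma s}{s+\beta}.$$
The last function is strictly convex, whereas the functions in (1) are concave. It has the form \eqref{bern} with the finite negative measure $\nu(\dif y)=-\gamma\beta e^{-\beta y}\dif y$, and \eqref{dir} remains valid.

The convolution of $K$ with the density $\beta e^{-\beta y}$ is $2(e^{-x}-e^{-2x})$. Expanding the square in \eqref{dir} therefore gives
\begin{equation}\label{two}
q(\eta)=\int_0^\infty F_\theta\,\zeta^2\dif x+\gamma\beta\int_0^\infty\!\!\int_0^\infty K(x\wedge x')e^{-\beta|x-x'|}\zeta(x)\zeta(x')\dif x\,\dif x',
\end{equation}
where
$$F_\theta(x)=\theta^{-2}\big[(2-\theta)(5\theta-4)e^{-x}+8(1-\theta)^2e^{-2x}\big].$$
The function $k(x)=K(x)e^{2\beta x}$ is positive and increasing, so $k(x\wedge x')$ is a covariance. The double integral has kernel $e^{-\beta x}k(x\wedge x')e^{-\beta x'}$ and is thus nonnegative. If $\theta\geq4/5$, then $F_\theta\geq0$ too, and $q\geq0$.

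If $\theta<4/5$, then $F_\theta<0$ on some bounded interval $I$. In the right side of \eqref{two}, take $\zeta=1_I\cos\omega x$ and let $\omega\to\infty$. The double integral tends to zero by the Riemann--Lebesgue lemma, and the first term tends to $\frac12\int_IF_\theta<0$. By bounded a.e.\ approximation, the right side is negative for some exponential sum $\zeta$. Since $\Lambda>0$ on $[0,\infty)$, this $\zeta$ equals $K^\dagger\eta$ for an exponential sum $\eta$. Then $q(\eta)<0$.
\end{proof}

Thus mixtures of exponential weights are safe in every market, and so are the power laws $a(1+t)^{-a-1}$ with $a>0$. A finite window is not, however it is tapered, and neither are half-Gaussian weights.

The family in (3) shows that the conditions of this paper are distinct. For these kernels, $\inf_\omega\re(1/\phi(\omega))=(3\theta-2)/\theta^2$, which exceeds $1/2$ exactly when $\theta>3-\sqrt5$. Theorems \ref{exp}, \ref{spec} and \ref{main} give the following picture.

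(1) For $\theta<3-\sqrt5$, dominance fails in every market of Section 4.

(2) For $3-\sqrt5<\theta<4/5$, the kernel is dominant in the markets of Section 4 whose variance interval is narrow enough. It fails to be optimal in some market with two stocks.

(3) For $4/5\leq\theta<1$, the kernel is dominant in every market, but the limiting G-martingale condition fails.

(4) At $\theta=1$ the kernel is exponential, and that condition holds as well.

\section{Conclusion}

The strategy \eqref{star} becomes admissible once its instantaneous variance is replaced by a moving average. Under any fixed prior, all kernels lead to the same limit. Under G-expectation they do not. For log-utility, one quadratic form decides whether a kernel preserves the optimal value in all constant-coefficient markets without constraints. In the one-stock market, exponential weights are the only ones that recover the G-martingale condition.

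Two questions remain. For one stock and a safe bond, \eqref{crit} is sufficient, but we have not shown that optimality for all variance intervals makes it necessary. For wide intervals, our only exact test in that market is Proposition \ref{red}. Also, the estimator here uses the continuous record of $\langle B\rangle$. With discrete observations there is a sampling error, and it is natural to ask which kernel satisfying \eqref{crit} makes the resulting loss smallest.

\end{document}
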